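# Sharp Limits of Moment-Preserving Copula Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The Copula Discriminant Analysis (CODA) of Han, Zhao and Liu assumes that one set of monotone transformations makes both classes Gaussian and preserves the marginal means and variances of each class. We show that the second requirement, introduced for identifiability, nearly forces normality on every weakly informative feature. If a feature has standardized mean gap $\delta\neq0$, the largest possible $L^2$ distance between its inverse transformation and the identity is $(1+o(1))\delta^2/\sqrt6$ as $\delta\to0$. We also find the sharp constant for any number of classes.

Suppose that the latent spectrum and the Mahalanobis distance are bounded above and below, and that the discriminant features have small nonzero gaps. The largest possible advantage of the Bayes rule over the best linear rule then has exact order $\sum_j\beta_j^2\delta_j^4$, where $\boldsymbol\beta$ is the standardized discriminant direction. This is $s^{-2}$ for $s$ features with comparable gaps.

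The same rigidity removes the need for CODA's subgaussian condition in covariance estimation. When all $d$ gaps satisfy $0<|\delta_j|\le D$ and $n\Phi(-D/2)\gtrsim\log(2d)$, we determine the minimax elementwise rate in $(n,d,D)$ with no moment condition beyond the second. Finally, we show that without mean preservation CODA can be almost always wrong.

**Keywords:** high dimensional statistics, discriminant analysis, Gaussian copula, nonparanormal distribution, minimax lower bound, Hermite interpolation

## 1. Introduction

Gaussian copula models are a standard way to relax the normality assumption of linear discriminant analysis (Lin and Jeon, 2003). Han et al. (2013) brought them to high dimensions with the Copula Discriminant Analysis (CODA), and proved consistency of its selected features and of its misclassification error.

Their model is the following. A label $Y\in\{0,1\}$ takes each value with probability $1/2$, and the features $\boldsymbol X\in\mathbb R^d$ satisfy
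$$(f_1(X_1),\dots,f_d(X_d))^T\mid Y=y\ \sim\ N(\boldsymbol\mu_y,\boldsymbol\Sigma)$$
for unknown strictly increasing $f_j$. Following the one-class nonparanormal of Liu et al. (2009), they also require
$$\mathbb E(X_j\mid Y=y)=\mu_{yj},\qquad \mathrm{Var}(X_j\mid Y=y)=\Sigma_{jj}=:\sigma_j^2,\qquad y=0,1.\tag{1}$$
CODA relies on Equation (1), because it combines rank correlations with the sample means and variances of the raw data.

With one class, Equation (1) only fixes the location and scale of $f_j$. With two classes it imposes four equations, and only two of them can be met by choosing location and scale. One might expect two extra equations to cost little in an infinite dimensional model. We show that they change it fundamentally, by answering three questions: (1) How non-Gaussian can a feature be? (2) How much can any classifier gain over a linear rule? (3) How well can $\boldsymbol\Sigma$ be estimated without tail conditions?

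For the first question, let $\delta_j:=(\mu_{1j}-\mu_{0j})/\sigma_j$ be the *gap* of feature $j$. When $\delta_j=0$ the shape of the feature is unrestricted. When $\delta_j$ is small and nonzero, its standardized $L^2$ distance from a Gaussian feature is at most $(1+o(1))\delta_j^2/\sqrt6$, and we construct transformations attaining this value.

For the second question, assume that the latent spectrum and the Mahalanobis distance are bounded above and below, and that no discriminant feature has gap exactly zero. When these gaps are small, we give upper and lower bounds of the same order for the largest possible gain. For gaps of any size, transforming only the $k$ strongest features comes within $O(k^{-2})$ of the Bayes risk, whatever the dimension and sparsity. This order is sharp.

For the third question, Han et al. (2013, Lemma 22) obtain the elementwise rate $\sqrt{\log d/n}$ under a subgaussian condition on the transformations. We attain this rate with no such condition when the gaps are bounded and nonzero, however small they are. With one class this would be impossible. We also find the optimal dependence on the largest gap. For a single feature, uniform consistency breaks down at the gap $\sqrt{8\log n}$.

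Several papers are related to ours. Chung et al. (2025) describe Equation (1) as an identifiability device and point out that the resulting moment estimates are sensitive to outliers. Zhao and Wegkamp (2014) observe that a common transformation restricts how the two class marginals are related. Mai and Zou (2015), and Zhang et al. (2026) for clustering, normalize only the latent variables, so our rigidity theorem does not apply to their larger models. The latent *correlation* matrix is known to be estimable without moment conditions (Liu et al., 2012; Xue and Zou, 2012), and our contribution to the third question concerns the scales. To our knowledge, the restriction imposed by Equation (1) has not been quantified before.

Section 2 sets up the model, and Section 3 defines the rules and estimators that we study. Section 4 states the main results, Section 5 gives examples, and Section 6 discusses their scope. The longer proofs are in the appendices.

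## 2. Background

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\mathbb E_t$, $\mathrm{Var}_t$ for moments under $Z\sim N(t,1)$. The monic Hermite polynomials $H_k$ satisfy $\mathbb E_0H_jH_k=k!\,I(j=k)$ and $\mathbb E_tH_k=t^k$. The equal mixture of $N(-a,1)$ and $N(a,1)$ has distribution function $G_a$ and density
$$p_a(z)=\phi(z)e^{-a^2/2}\cosh(az).$$
Positive constants $c,C$ may change from line to line.

### 2.1 The Moment-Preserving Nonparanormal

By the *CODA model* we mean the model of Section 1, including Equation (1). Each $f_j^{-1}$ is taken to be a strictly increasing function on $\mathbb R$. Let $\bar{\boldsymbol\mu}:=(\boldsymbol\mu_0+\boldsymbol\mu_1)/2$ and let $\mathbf R$ be the correlation matrix of $\boldsymbol\Sigma$. Define $Z_j$ and the *distortion* $h_j$ by
$$Z_j:=\frac{f_j(X_j)-\bar\mu_j}{\sigma_j},\qquad \frac{X_j-\bar\mu_j}{\sigma_j}=Z_j+h_j(Z_j).$$
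The two class laws of $\boldsymbol Z$ are $P_0=N(-\boldsymbol\delta/2,\mathbf R)$ and $P_1=N(\boldsymbol\delta/2,\mathbf R)$.

**Definition 1 (Admissible Distortions)** *A function $h$ belongs to $\mathcal H(t_1,\dots,t_K)$ if $z+h(z)$ is strictly increasing and, for each $y$,*
$$\mathbb E_{t_y}\{Z+h(Z)\}=t_y,\qquad \mathrm{Var}_{t_y}\{Z+h(Z)\}=1.$$

Equation (1) says exactly that $h_j\in\mathcal H(-\delta_j/2,\delta_j/2)$ for all $j$. General $K$ corresponds to $K$ classes.

If $h$ is square integrable under some $N(t,1)$, then $u_h(t):=\mathbb E_th$ is smooth on $\mathbb R$, with $u_h^{(k)}(t)=\mathbb E_t\{h(Z)H_k(Z-t)\}$. Expanding the variance shows that the moment conditions of Definition 1 are equivalent to
$$u_h(t_y)=0,\qquad u_h'(t_y)=-\tfrac12\mathbb E_{t_y}h^2,\qquad y=1,\dots,K.\tag{2}$$

### 2.2 Excess Misclassification Error

Let $\boldsymbol\beta:=\mathbf R^{-1}\boldsymbol\delta$, with support $S$ of size $s$. Put $\Delta^2:=\boldsymbol\beta^T\boldsymbol\delta$ and $T:=\boldsymbol\beta^T\boldsymbol Z$. The Bayes rule is $I(T>0)$.

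With respect to $Q:=N(\mathbf 0,\mathbf R)$, the class laws have densities $\exp(\pm T/2-\Delta^2/8)$. For a score $U=U(\boldsymbol Z)$, let $A_U$ be the event $I(U>0)\ne I(T>0)$. The excess error of the rule $I(U>0)$ is
$$\mathcal E(U)=\tfrac12\int_{A_U}|dP_1-dP_0|=e^{-\Delta^2/8}\,\mathbb E_Q\{|\sinh(T/2)|\,I(A_U)\}.\tag{3}$$

## 3. Methods

### 3.1 Linear and Partially Transformed Rules

For $J\subseteq\{1,\dots,d\}$, let $\boldsymbol Z^J$ have coordinates $Z_j+h_j(Z_j)$ for $j\in J$ and $Z_j$ otherwise. Thus the features in $J$ are left untransformed, and the others receive their true transformations. Define
$$\Gamma(J):=\inf_{\boldsymbol w\in\mathbb R^d,\ b\in\mathbb R}\mathcal E(\boldsymbol w^T\boldsymbol Z^J+b).$$
For $J=\{1,\dots,d\}$, this is the advantage of the Bayes rule over the best linear rule in $\boldsymbol X$. No classifier can beat that linear rule by more, at any sample size.

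### 3.2 Covariance Estimation

Consider one feature, and put $a:=\delta/2\ne0$. Let $F_0,F_1$ be its class distribution functions and $F:=(F_0+F_1)/2$. Define
$$\Psi_a(u):=\frac12\int_{-1}^1\phi\big(G_a^{-1}(u)+at\big)\,dt,\qquad \Psi_a(0)=\Psi_a(1)=0.$$
Then $\Psi_a(F(x))=\{F_0(x)-F_1(x)\}/(2a)$. Integrating and using Equation (1) gives
$$\sigma=\frac{\mu_1-\mu_0}{2a}=\int\Psi_a(F(x))\,dx.\tag{4}$$
Neither expression involves a second moment, and the last one remains stable as $a\to0$.

Given $N$ labeled observations, let $\widehat F_0,\widehat F_1,\widehat F$ be the class-wise and pooled empirical distribution functions. Let $\bar x_0,\bar x_1$ be the class means and $x_{(i)}$ the pooled order statistics. Set
$$\widehat q:=\inf_x\max\{\widehat F_1(x),1-\widehat F_0(x)\},\qquad \widehat a:=-\Phi^{-1}(\widehat q),$$
$$\widetilde\sigma:=\begin{cases}\sum_{i=1}^{N-1}\Psi_{\widehat a}(i/N)\,(x_{(i+1)}-x_{(i)}),&|\widehat a|\le1,\\[2pt] (\bar x_1-\bar x_0)/(2\widehat a),&|\widehat a|>1.\end{cases}$$
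We put $\widetilde\sigma=0$ if a class is empty or $\widehat a$ is infinite.

We then use the median device of Nemirovsky and Yudin (1983). Split the $n$ observations into $\lceil16\log(8d)\rceil$ blocks of equal size, discarding any remainder. Let $\widehat\sigma_j$ be the median of the block estimates for feature $j$. With $\widehat\tau_{jk}$ denoting Kendall's tau in the larger class, the estimator is
$$\widehat\Sigma_{jk}:=\widehat\sigma_j\widehat\sigma_k\sin(\pi\widehat\tau_{jk}/2).\tag{5}$$
Beyond Kendall's tau, it needs only sorting and $O(nd)$ evaluations of $\Psi$. It does not require a bound on the gaps as input.

## 4. Theoretical Properties

Fix $K\ge2$ distinct numbers $t_1,\dots,t_K$ with range $D$. Put $m:=2K-1$ and
$$\omega_y:=\prod_{l\ne y}(t_y-t_l),\qquad \Lambda:=\sum_y\omega_y^{-2},\qquad \pi_y:=\frac{\omega_y^{-2}}{\Lambda},\qquad \|h\|^2:=\sum_y\pi_y\mathbb E_{t_y}h^2.$$
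After a translation we may assume $\sum_y\pi_yt_y=0$.

**Theorem 2 (Rigidity)** *(i) Every $h\in\mathcal H(t_1,\dots,t_K)$ satisfies*
$$\|h\|\le\frac{2\exp(D^2+D\sqrt m)}{\Lambda\sqrt{m!}}.$$
*(ii) Fix $K$ and let $D\to0$. There exist bounded $h\in\mathcal H(t_1,\dots,t_K)$, with Lipschitz constant $o(1)$, such that $\|\Lambda h+2H_m/m!\|=o(1)$. Hence $\sup_h\|h\|=(2+o(1))/(\Lambda\sqrt{m!})$.*

*In particular, for two classes with gap $\delta\ne0$,*
$$\sup_{h\in\mathcal H(-\delta/2,\delta/2)}\|h\|=(1+o(1))\frac{\delta^2}{\sqrt6}\qquad\text{as }\delta\to0,$$
*and the distortion in (ii) satisfies $\|h+\delta^2H_3/6\|=o(\delta^2)$.*

**Remark 3** *For $K=2$, $\|h\|^2$ is the average squared Wasserstein distance between the standardized class marginals and their Gaussian counterparts. For general $K$ we have $\Lambda\ge KD^{-(2K-2)}$, so the bound is $O(D^{2K-2})$ as $D\to0$. The exponent has a simple explanation. If $h$ is not almost everywhere zero, Equation (2) makes $u_h$ cross zero downwards at all $K$ class means. It must therefore have $K-1$ further zeros between them.*

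*The limiting case of coalescing means corresponds to equality in the Cramér–Rao inequality, or in the bound $\mathrm{Var}\,g(Z)\ge\{\mathbb Eg'(Z)\}^2$ of Cacoullos (1982). The Cauchy–Schwarz step in our proof is in the tradition of Bhattacharyya (1946) and Barankin (1949).*

The classification results use one regularity condition.

*Condition 1: For a constant $M\ge1$, both $\Delta$ and all eigenvalues of $\mathbf R$ lie in $[1/M,M]$.*

**Theorem 4 (Largest Gain over Linear Rules)** *Assume Condition 1. Suppose that $B:=J\cap S$ is nonempty and that $\delta_j\ne0$ for all $j\in B$. Put*
$$\eta:=\max_{j\in B}|\delta_j|,\qquad V:=\sum_{j\in B}\beta_j^2\delta_j^4.$$
*There are $\eta_0,c,C>0$, depending only on $M$, such that for $\eta\le\eta_0$,*
$$cV\le\sup_h\Gamma(J)\le\sup_h\mathcal E(\boldsymbol\beta^T\boldsymbol Z^J)\le CV.$$
*The suprema are over all admissible $h_1,\dots,h_d$. For the lower bound one may take $h_j$ from Theorem 2(ii) on $B$, and $h_j=0$ on $J\setminus B$. For this choice, as $\eta\to0$,*
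$$\Gamma(J)\ge(1-o(1))\frac{\phi(\Delta/2)}{24\Delta}\sum_{j,k\in B}\beta_j\beta_k\delta_j^2\delta_k^2R_{jk}^3.\tag{6}$$

**Corollary 5** *Assume Condition 1 and $\delta_j\ne0$ for all $j\in S$. The following hold with constants depending only on $M$.*

*(i) If $\eta:=\max_{j\in S}|\delta_j|$ is sufficiently small, Fisher's rule computed from the population class means and pooled covariance of $\boldsymbol X_S$ has excess error at most $C\eta^4$.*

*(ii) For gaps of any size, if $J$ omits exactly the $k$ features with the largest $|\delta_j|$, then $\Gamma(J)\le C/k^2$. Conversely, for each large $k$ there is such a model in which $\Gamma(J)\ge c/k^2$ for every $J$ omitting $k$ features.*

**Remark 6** *If the gaps on $S$ are comparable, Condition 1 makes them of order $s^{-1/2}$. For large $s$ the largest possible gain over linear rules then has order $s^{-2}$. For comparison, the minimax excess error in sparse Gaussian discriminant analysis has order $s\log d/n$ in the regime studied by Cai and Zhang (2019). For given $\mathbf R$ and $S$, the requirement $\delta_j\ne0$ on $S$ excludes only finitely many hyperplanes of vectors $\boldsymbol\beta_S$.*

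We turn to covariance estimation from $n$ independent copies of $(\boldsymbol X,Y)$. Let $\Theta(D)$ be the set of all CODA models on $\mathbb R^d$ with $0<|\delta_j|\le D$ for every $j$. No spectral, sparsity or tail condition is imposed. Define
$$\ell(\mathbf A):=\max_{j,k}\frac{|A_{jk}-\Sigma_{jk}|}{\sigma_j\sigma_k},\qquad r_n:=\sqrt{\frac{\log(2d)}{n(1+D)^3\phi(D/2)}}.$$

**Theorem 7 (Minimax Covariance Estimation)** *There are absolute constants $c,C,C_0>0$ such that (i) and (ii) hold whenever $n\Phi(-D/2)\ge C_0\log(2d)$.*

*(i) The estimator in Equation (5) satisfies $\sup_{\Theta(D)}\mathbb P\{\ell(\widehat{\boldsymbol\Sigma})>Cr_n\}\le1/(20d)$.*

*(ii) Every estimator $\mathbf A$ satisfies $\sup_{\Theta(D)}\mathbb P\{\ell(\mathbf A)\ge cr_n\}\ge1/10$.*

*(iii) Even for $d=1$, no estimator is uniformly consistent in the loss $\ell$ if $\delta_1=0$ is allowed, or if $D\ge(1+\varepsilon)\sqrt{8\log n}$ for a fixed $\varepsilon>0$.*

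**Remark 8** *Part (i) needs no lower bound on the nonzero gaps. Its proof also applies when $d$ is replaced by a larger integer in the number of blocks and in the bounds. Taking that integer to be $n$ gives uniform consistency for fixed $d$ and $D\le(1-\varepsilon)\sqrt{8\log n}$, so the threshold in (iii) is sharp. Changing the estimator is necessary: the sample variance used by CODA is not uniformly consistent on $\Theta(4)$ (Appendix E).*

## 5. Examples

### 5.1 Transformations That the Model Excludes

Let $a=|\delta|/2>0$ and $h\in\mathcal H(-a,a)$. If $h$ is convex, so is $u_h$, and $u_h(\pm a)=0$ gives $u_h'(a)\ge0$. Equation (2) then forces $h=0$. The concave case is the same, using $-a$. In particular, no feature with a nonzero gap can be log-normal.

A cubic $z+h(z)=c_1(z-z_0)^3+c_2$ is also impossible. Its variance under $N(t,1)$ is $c_1^2\{9(t-z_0)^4+36(t-z_0)^2+15\}$. Equal class variances force $z_0=0$, and the mean gap forces $c_1=1/(a^2+3)$. The variance then exceeds one. Theorem 4 therefore does not conflict with the gains that Han et al. (2013) report under a cubic transformation.

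### 5.2 CODA without Mean Preservation

One might hope to keep CODA and drop Equation (1) from its theory. This cannot be done. Recall that the CODA direction minimizes
$$\tfrac12\boldsymbol w^T\widehat{\mathbf S}\boldsymbol w+\tfrac\nu2(\boldsymbol w^T\widehat{\boldsymbol\mu}_d-1)^2+\lambda_n\|\boldsymbol w\|_1,\qquad\nu=n_0n_1/n^2.$$
Here $n_0,n_1$ are the class sizes and $\widehat{\boldsymbol\mu}_d$ is the difference of the sample means. The matrix $\widehat{\mathbf S}$ pools the class-wise rank-based correlation estimates, rescaled by sample standard deviations. The direction is applied to a centered, rescaled average of the two class-wise normal score transformations.

**Proposition 9** *For every $\varepsilon>0$ there is a two-feature Gaussian copula model, with common bi-Lipschitz transformations preserving both class variances and the overall mean, that has the following property. Its Bayes risk is below $\varepsilon$, while the expected error of CODA with any $\lambda_n\to0$ converges to a limit above $1-\varepsilon$.*

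**Proof** Take $R_{12}=3/5$, $\boldsymbol\delta=(5t,t)^T$ with $t>0$, and $X_2=Z_2$. With $a=5t/2$, define
$$k_L(z):=c_L\,\mathrm{sign}(z)(|z|-L)_+,\qquad c_L>0\text{ chosen so that }\mathbb E_ak_L^2=1.\tag{7}$$
By Cauchy–Schwarz, $\mathbb E_a|k_L|\to0$ as $L\to\infty$. For $\theta>0$, let $X_1$ be $\theta Z_1+k_L(Z_1)$ rescaled to unit class variance. The transformation is odd, so the two class variances agree and the overall mean is zero. The mean gap $\gamma$ of $X_1$ tends to zero as $\theta\to0$ and $L\to\infty$.

Fix $t,\theta,L$ and let $n\to\infty$. Then $\widehat{\mathbf S}\to\mathbf R$ and $\widehat{\boldsymbol\mu}_d\to(\gamma,t)^T$ in probability. The CODA direction therefore converges to a positive multiple of $\boldsymbol w=\mathbf R^{-1}(\gamma,t)^T$. The class-wise normal scores converge pointwise to $Z_j\pm\delta_j/2$, so their centered average converges to $Z_j$. By bounded convergence, the expected error tends to
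$$\Phi\left(-\frac{\boldsymbol w^T\boldsymbol\delta}{2\sqrt{\boldsymbol w^T\mathbf R\boldsymbol w}}\right).$$
As $\gamma\to0$, the direction of $\boldsymbol w$ tends to that of $(-3/5,1)^T$, and this limit tends to $\Phi(5t/4)$. The Bayes risk is at most $\Phi(-5t/2)$. Choose $t$ large and then $\gamma$ small. ∎

## 6. Discussions

Moment preservation affects CODA in three ways: (i) it confines features with small nonzero gaps to a small neighborhood of the Gaussian, which under Condition 1 limits the gain over linear rules; (ii) it makes the covariance matrix estimable at the parametric rate without tail conditions when the gaps are bounded and nonzero; (iii) it cannot be dropped from the consistency theory of the procedure.

These conclusions concern the model with Equation (1). They support using fully rank-based procedures, such as that of Mai and Zou (2015), when substantial non-normality is expected. Theorem 2 identifies an exact leading constant, whereas Theorems 4 and 7(i)–(ii) are sharp up to constant factors. We do not claim that the constant in Equation (6) is optimal.

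## Appendix A. Proof of Theorem 2

Let $\Pi u$ be the polynomial of degree at most $m$ that matches $u$ and $u'$ at $t_1,\dots,t_K$. The monic polynomial
$$L_y(t):=(t-t_y)\prod_{l\ne y}(t-t_l)^2$$
has degree $m$, vanishes at all nodes, and satisfies $L_y'(t_l)=\omega_y^2I(l=y)$. Hence Equation (2) is equivalent to
$$\Pi u_h=-\frac\Lambda2\sum_y\pi_y(\mathbb E_{t_y}h^2)L_y.\tag{8}$$

**Part (i).** The coefficient of $t^m$ on the right of Equation (8) is $-\Lambda\|h\|^2/2$. The function $u_h-\Pi u_h$ has $m+1$ zeros in $[-D,D]$, counted with multiplicity. By Rolle's theorem, for some $|\xi|\le D$,
$$\frac\Lambda2\|h\|^2=\frac{|u_h^{(m)}(\xi)|}{m!}.\tag{9}$$

Since $\phi(z-\xi)^2/\phi(z)=e^{\xi^2}\phi(z-2\xi)$, Cauchy–Schwarz gives
$$|u_h^{(m)}(\xi)|^2\le\mathbb E_0h^2\cdot e^{\xi^2}\,\mathbb E_\xi H_m^2.$$
By Jensen's inequality, $\sum_y\pi_y\phi(z-t_y)\ge e^{-D^2/2}\phi(z)$, so $\mathbb E_0h^2\le e^{D^2/2}\|h\|^2$. The expansion $H_m(z+\xi)=\sum_k\binom mk\xi^kH_{m-k}(z)$ gives
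$$\mathbb E_\xi H_m^2=m!\sum_k\binom mk\frac{\xi^{2k}}{k!}\le m!\sum_k\frac{(m\xi^2)^k}{(k!)^2}\le m!\,e^{2D\sqrt m}.$$
Substituting these bounds in Equation (9) proves (i).

**Part (ii).** Let $q_k(z)$ be $H_k$ evaluated at the projection of $z$ onto $[-\log(1/D),\log(1/D)]$. We look for $h=\Lambda^{-1}q$, where $q=\sum_{k=0}^mc_kq_k$. Equation (8) becomes
$$\mathcal F(\boldsymbol c):=\Pi u_q+\frac12\sum_y\pi_y(\mathbb E_{t_y}q^2)L_y=0.$$
Identifying polynomials with their coefficient vectors, $\mathcal F$ is a quadratic map from $\mathbb R^{m+1}$ to itself.

As $D\to0$, we have $\sup_{|t|\le1}\mathbb E_t(q_k-H_k)^2\to0$. Thus $u_{q_k}(t)-t^k$ and its first $m$ derivatives tend to zero uniformly on $[-1,1]$. Divided differences are bounded by these derivatives, so Newton's form of the interpolant gives $\Pi u_{q_k}\to t^k$. Also $L_y\to t^m$ and $\mathbb E_{t_y}q_jq_k\to k!\,I(j=k)$. The coefficients of $\mathcal F$ therefore converge, uniformly over configurations of the nodes, to those of
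$$\mathcal F_0(\boldsymbol c)=\sum_kc_kt^k+\frac12\Big(\sum_kk!\,c_k^2\Big)t^m.$$

This map vanishes at $\boldsymbol c^*=(0,\dots,0,-2/m!)$, where its Jacobian is $\mathrm{diag}(1,\dots,1,-1)$. Apply the implicit function theorem, with the coefficients of the map as parameters. It gives a zero $\boldsymbol c=\boldsymbol c^*+o(1)$ of $\mathcal F$.

The resulting $h$ is bounded and satisfies Equation (2). Its Lipschitz constant is $O\{D^{2K-2}\log^m(1/D)\}=o(1)$, so $z+h(z)$ is strictly increasing. Finally, $\|q+2H_m/m!\|\to0$ and $\|H_m\|\to\sqrt{m!}$. For $K=2$ we have $m=3$, $\Lambda=2/\delta^2$ and $\pi_y=1/2$. ∎

## Appendix B. Proof of Theorem 4

Constants here depend only on $M$. Condition 1 gives $\|\boldsymbol\delta\|_2^2\le M\Delta^2$ and $\|\boldsymbol\beta\|_2^2\le M\Delta^2$. Let $\|\cdot\|_j$ be the norm of $L^2(p_{\delta_j/2})$, and call $r_j$ *centered* if $\int r_jp_{\delta_j/2}=0$. Admissible distortions are centered, as are odd polynomials. Put
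$$Q^\perp:=N(\mathbf 0,\mathbf R-\boldsymbol\delta\boldsymbol\delta^T/\Delta^2),\qquad s_j^2:=1-\delta_j^2/\Delta^2.$$

We use Schur's bound: the eigenvalues of any positive integer Hadamard power of a correlation matrix lie between the extreme eigenvalues of that matrix. The variance bound that it yields in the next lemma is known; see Guo and Zhang (2022).

**Lemma 10** *Let $B$ be any set on which $|\delta_j|\le\eta_0$, with $\eta_0$ sufficiently small, and let the $r_j$ be centered. Under each of $P_0,P_1,Q,Q^\perp$,*
$$\mathbb E\Big\{\sum_{j\in B}r_j(Z_j)\Big\}^2\le C\sum_{j\in B}\|r_j\|_j^2.$$

**Proof** The density $\nu_j$ of $Z_j$ is $\phi(z\pm\delta_j/2)$, $\phi(z)$ or $\phi(z/s_j)/s_j$. Each is at most $2p_{\delta_j/2}$ and has $\chi^2$ divergence $O(\delta_j^2)$ from $\phi$. Consequently
$$\int(\nu_j-p_{\delta_j/2})^2/p_{\delta_j/2}\le C\delta_j^2,$$
and $|\mathbb Er_j(Z_j)|\le C|\delta_j|\,\|r_j\|_j$. The squared mean of the sum is thus at most $C\|\boldsymbol\delta\|_2^2\sum_j\|r_j\|_j^2$.

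Let $\widetilde{\mathbf R}$ be the correlation matrix of $\boldsymbol Z_B$ under the law in question. Its largest eigenvalue is at most $2M$. Expand each $r_j$ in the orthonormal Hermite polynomials of the standardized $Z_j$, and collect the coefficients of degree $k$ in a vector $\boldsymbol b_k$. The variance of the sum is
$$\sum_{k\ge1}\boldsymbol b_k^T\widetilde{\mathbf R}^{\circ k}\boldsymbol b_k\le2M\sum_j\mathrm{Var}\,r_j(Z_j)\le4M\sum_j\|r_j\|_j^2.\qquad∎$$

**Lemma 11** *Under the assumptions of Lemma 10,*
$$\mathcal E\Big(T+\sum_{j\in B}r_j(Z_j)\Big)\le C\sum_{j\in B}\|r_j\|_j^2.$$

**Proof** We may assume $\eta_0^2\le\Delta^2/(4M)$. Greedily partition $B$ into $p\le4M^2+1$ groups $B_i$ with $\|\boldsymbol\delta_{B_i}\|_2^2\le\Delta^2/(2M)$. Under $Q$,
$$\mathrm{Var}(T\mid\boldsymbol Z_{B_i})=\Delta^2-\boldsymbol\delta_{B_i}^T(\mathbf R_{B_iB_i})^{-1}\boldsymbol\delta_{B_i}\ge\Delta^2/2.$$
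Hence the conditional density of $T$ given $\boldsymbol Z_{B_i}$ is bounded by $C$.

Put $W_i:=p\sum_{j\in B_i}r_j(Z_j)$. Disagreement with the Bayes rule requires $|T|\le|W_i|$ for some $i$. Use the first form of Equation (3) on $\{|W_i|>1\}$ and the second on $\{|T|\le|W_i|\le1\}$. The excess error is at most
$$\sum_i\Big[\mathbb E_{P_0}W_i^2+\mathbb E_{P_1}W_i^2+\mathbb E_Q\{|T|\,I(|T|\le|W_i|)\}\Big].$$
Conditioning on $\boldsymbol Z_{B_i}$ bounds the last term by $C\mathbb E_QW_i^2$. Now apply Lemma 10. ∎

**Upper bound.** Take $r_j=\beta_jh_j$ in Lemma 11. Theorem 2(i) gives $\|h_j\|_j\le C\delta_j^2$.

**Lower bound.** Denote the double sum in Equation (6) by $V_3$. Schur's bound gives $V/M\le V_3\le MV$. It therefore suffices to prove Equation (6) along an arbitrary sequence of models with $\eta\to0$. Choose the distortions as in the theorem, and choose scores
$$U=b+\boldsymbol w^T\boldsymbol Z+\sum_{j\in B}w_jh_j(Z_j)\qquad\text{with}\qquad\mathcal E(U)\le\Gamma(J)+o(V).$$
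By the upper bound, $\mathcal E(U)\to0$.

*Step 1: localization.* Rescale so that $\boldsymbol w^T\mathbf R\boldsymbol w+b^2=1$. By Lemma 10, the nonlinear part of $U$ tends to zero in $L^2(Q)$. By Equation (3), $Q(A_U)\to0$.

Under $Q$ we can write $\boldsymbol w^T\boldsymbol Z+b=\alpha T/\Delta+\alpha'\xi+b$, where $\xi$ is standard Gaussian and independent of $T$, and $\alpha^2+\alpha'^2+b^2=1$. At any limit point of $(\alpha,\alpha',b)$, this variable must almost surely have the sign of $T$. The only such point is $(1,0,0)$. Multiplying $U$ by $\Delta/\alpha$, we may therefore assume
$$\boldsymbol w=\boldsymbol\beta+\boldsymbol v,\qquad\boldsymbol v^T\boldsymbol\delta=0,\qquad\|\boldsymbol v\|_2\to0,\qquad b\to0.$$

*Step 2: reduction to the Bayes boundary.* Under $Q$, write $\boldsymbol Z=\boldsymbol Z^\perp+T\boldsymbol\delta/\Delta^2$, where $\boldsymbol Z^\perp\sim Q^\perp$ is independent of $T$. We have $U=T+W(\boldsymbol Z)$, with
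$$W(\boldsymbol z):=b+\boldsymbol v^T\boldsymbol z+\sum_{j\in B}w_jh_j(z_j).$$
Put $W^\perp:=W(\boldsymbol Z^\perp)$. The $h_j$ have Lipschitz constants $o(1)$, and $\sum_j|w_j\delta_j|\le C$. Hence $|W(\boldsymbol Z)-W^\perp|\le\epsilon|T|$ for a deterministic $\epsilon\to0$.

It follows that $A_U$ occurs whenever $T$ and $W^\perp$ have opposite signs and $(1+\epsilon)|T|<|W^\perp|$. Integrate over $T$ in Equation (3) and use $\sinh x\ge x$ for $x\geq0$. For every fixed $\zeta>0$,
$$\mathcal E(U)\ge\frac{\phi(\Delta/2)\,e^{-\zeta^2/(2\Delta^2)}}{4\Delta(1+\epsilon)^2}\ \mathbb E\min(|W^\perp|,\zeta)^2.\tag{10}$$

*Step 3: the cubic term cannot be cancelled.* Define
$$P:=b+\boldsymbol v^T\boldsymbol Z^\perp-\frac16\sum_{j\in B}\beta_j\delta_j^2H_3(Z_j^\perp/s_j).$$
Its three parts are orthogonal. With $\widetilde R_{jk}=(R_{jk}-\delta_j\delta_k/\Delta^2)/(s_js_k)$,
$$\mathbb EP^2=b^2+\boldsymbol v^T\mathbf R\boldsymbol v+\frac16\sum_{j,k\in B}\beta_j\beta_k\delta_j^2\delta_k^2\widetilde R_{jk}^3.$$
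On $B\times B$ we have $|\widetilde R_{jk}^3-R_{jk}^3|\le C\eta^2(\widetilde R_{jk}^2+R_{jk}^2)$, and these bounds have row sums $O(\eta^2)$. Therefore
$$\mathbb EP^2=b^2+\boldsymbol v^T\mathbf R\boldsymbol v+(1+o(1))V_3/6\to0.$$

The remainder is
$$W^\perp-P=\sum_{j\in B}v_jh_j(Z_j^\perp)+\sum_{j\in B}\beta_j\Big\{h_j(Z_j^\perp)+\frac{\delta_j^2}6H_3(Z_j^\perp/s_j)\Big\}.$$
Lemma 10 and Theorem 2 give
$$\mathbb E(W^\perp-P)^2\le C\eta^4\|\boldsymbol v\|_2^2+o(V)=o(\mathbb EP^2).$$
Gaussian polynomials of degree at most three satisfy $\mathbb EP^4\le C(\mathbb EP^2)^2$ (Janson, 1997, Chapter 5). Hence
$$\mathbb E\min(|P|,\zeta)^2\ge\mathbb EP^2-\mathbb EP^4/\zeta^2=(1-o(1))\mathbb EP^2.$$
By the triangle inequality, $\mathbb E\min(|W^\perp|,\zeta)^2\ge(1-o(1))V_3/6$. Insert this in Equation (10), and then let $\zeta\downarrow0$. ∎

## Appendix C. Proof of Corollary 5

(i) Restricting the model to $S$ preserves $T$, $\Delta$ and Condition 1, so assume $d=s$. By Equation (2) and Gaussian regression, the pooled covariance of the standardized observations is
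$$\mathbf R-\tfrac12(\mathbf R\mathbf H+\mathbf H\mathbf R)+\mathbf C_h.$$
Here $\mathbf H=\mathrm{diag}(\|h_j\|_j^2)$, and $\mathbf C_h$ is the pooled covariance of $(h_j(Z_j))_j$. Both have operator norm $O(\eta^4)$, by Theorem 2 and Lemma 10. Fisher's direction $\boldsymbol w$ therefore satisfies $\|\boldsymbol w-\boldsymbol\beta\|_2\le C\eta^4$. Apply Lemma 11 with $r_j(z)=(w_j-\beta_j)z+w_jh_j(z)$.

(ii) For $j\in J$ we have $\delta_j^2\le M^3/k$, so $V\le M^9/k^2$. If $J\cap S$ is empty then $\Gamma(J)=0$. Otherwise Theorem 4 applies for large $k$, and the claim is trivial for bounded $k$.

For the converse, take $d=s=2k$, $\mathbf R=\mathbf I$ and $\delta_j=(2k)^{-1/2}$, with the distortion of Theorem 2(ii) in every coordinate. Every $J$ omitting $k$ features has $V=1/(8k^2)$. ∎

## Appendix D. Proof of Theorem 7(i)

All constants in the last two appendices are absolute.

**Lemma 12** *If $a\ne0$ and $N\Phi(-|a|)$ exceeds a sufficiently large constant, then with probability at least $3/4$,*
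$$|\widetilde\sigma/\sigma-1|\le C\{N(1+|a|)^3\phi(a)\}^{-1/2}.$$

**Proof** By equivariance, assume $\sigma=1$ and $X=g(Z)$, where $g(z)=z+h(z)$. Put $x_0:=g(0)$, $q:=\Phi(-a)$ and $q_*:=\Phi(-|a|)$.

*Step 1: the gap.* By monotonicity, $\widehat q$ lies between $\widehat F_1(x_0)$ and $1-\widehat F_0(x_0)$. Given the labels, both are binomial proportions with mean $q$. By Chebyshev's inequality, with probability at least $0.9$ both classes have at least $N/4$ points and
$$|\widehat q-q|\le C\sqrt{q_*/N}\le q_*/2,\qquad|\bar x_1-\bar x_0-2a|\le C/\sqrt N.$$
The function $\phi\circ\Phi^{-1}$ is concave and nonnegative, so it is at least $\phi(a)/2$ within distance $q_*/2$ of $q$. Since $q_*\le C\phi(a)/(1+|a|)$, on this event
$$|\widehat a-a|\le C\{N(1+|a|)\phi(a)\}^{-1/2}\le1/2.$$
If $|\widehat a|>1$, then $|\widehat a|\ge c(1+|a|)$, and the claimed bound follows from the formula for $\widetilde\sigma$.

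The case $|\widehat a|\le1$ can occur on this event only if $|a|\le3/2$, which we now assume. Then $\widetilde\sigma=\int\Psi_{\widehat a}(\widehat F(x))\,dx$. We compare it with Equation (4) and show that the error is $O(N^{-1/2})$.

*Step 2: properties of $\Psi$.* Let $|b|\le3/2$ and $z=G_b^{-1}(u)$. Mills' ratio gives
$$c\,u(1-u)\le p_b(z)\le C(1+|z|)\,u(1-u).$$
Direct differentiation gives $\partial z/\partial b=\tanh(bz)$ and, at $b=a$,
$$\Psi_a'(u)=-\frac{\tanh(az)}a,\qquad|\Psi_a''(u)|=\frac{\mathrm{sech}^2(az)}{p_a(z)}\le\frac C{u(1-u)}.\tag{11}$$
Moreover,
$$|\partial_b\Psi_b(u)|\le2\max_{|t|\le1}|\phi'(z+bt)|\le C(1+|z|)p_b(z)\le C\{u(1-u)\}^{3/4}.\tag{12}$$
Since $\mathbb EX^2=1+a^2$, we also have
$$\rho(x):=\min\{F(x),1-F(x)\}\le C/(1+x^2).$$

*Step 3: replacing $\widehat a$ by $a$.* By Equation (12), this changes $\widetilde\sigma$ by at most
$$C|\widehat a-a|\int\{\widehat F(1-\widehat F)\}^{3/4}dx.$$
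By Jensen's inequality, the integral has expectation at most $\int\rho^{3/4}dx\le C$.

*Step 4: the linear term.* The integral $\int\Psi_a'(F)(\widehat F-F)\,dx$, taken over $\{0<F<1\}$, is a centered average of $N$ independent copies of
$$\psi:=-\int_{x_0}^X\Psi_a'(F(x))\,dx.$$
By Equation (11) and the monotonicity of $g$,
$$|\psi|\le\min(|Z|,1/|a|)\,|g(Z)-x_0|\le Z^2+|x_0Z|+|h(Z)|/|a|.$$
The point $x_0$ is a median of $X$, so $|x_0|\le C$. Theorem 2 gives $\|h\|/|a|\le C|a|$. Thus $\mathbb E\psi^2\le C$ uniformly as $a\to0$, and the linear term has expected absolute value $O(N^{-1/2})$. This is where rigidity replaces a fourth moment condition.

*Step 5: the remainder.* By Equation (11), the Taylor remainder of $\Psi_a(\widehat F)$ about $F$ is at most $C\,\mathrm{kl}(\widehat F,F)$ in absolute value, where
$$\mathrm{kl}(v,u)=\int_u^v\frac{v-t}{t(1-t)}\,dt=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}.$$
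Jensen's inequality under the size-biased law gives $\mathbb E\{\widehat F\log(\widehat F/F)\}\le F\log(\mathbb E\widehat F^2/F^2)$, and likewise for $1-\widehat F$. Therefore
$$\mathbb E\,\mathrm{kl}(\widehat F,F)\le\rho\log\Big(1+\frac1{N\rho}\Big)+\frac\rho N.$$
Both terms increase with $\rho$, so the integral over $x$ is at most
$$C\int x^{-2}\log(1+x^2/N)\,dx+C/N=O(N^{-1/2}).$$

Apply Markov's inequality in Steps 3–5, with failure probability $0.05$ each. Together with Step 1, this proves the lemma. ∎

The blocks have size $N\ge cn/\log(2d)$, so Lemma 12 applies when $C_0$ is large. For $|a|\le D/2$,
$$(1+|a|)^3\phi(a)\ge c(1+D)^3\phi(D/2).$$
Each block estimate thus has relative error at most $Cr_n$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $(8d)^{-2}$. Hence $\max_j|\widehat\sigma_j/\sigma_j-1|\le Cr_n$ except with probability $1/(64d)$.

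Given the labels, the larger class has size $n'\ge n/2$. Kendall's tau has mean $\tau_{jk}=(2/\pi)\arcsin R_{jk}$, and Hoeffding's inequality for U-statistics gives, as in Liu et al. (2012),
$$\mathbb P(|\widehat\tau_{jk}-\tau_{jk}|>t)\le2\exp(-\lfloor n'/2\rfloor t^2/2).$$
All correlations are therefore estimated within $C\sqrt{\log(2d)/n}$ except with probability $1/(64d)$. Under the sample size condition, $c\sqrt{\log(2d)/n}\le r_n\le1$. Combining the two bounds proves (i). ∎

## Appendix E. Proof of Theorem 7(ii) and (iii)

The next lemma adapts the idea of Bahadur and Savage (1956) of placing a moment in a region that the sample does not reach.

**Lemma 13** *Let $a,\sigma>0$, and let $\gamma$ be odd, bounded, continuous and strictly increasing, with $\mathbb E_a\gamma=a\sigma$ and $\mathrm{Var}_a\gamma<\sigma^2$. Let $Z$ have class laws $N(\pm a,1)$. For large $L$ there is a function $g_L$, equal to $\gamma$ on $[-L,L]$, such that $(g_L(Z),Y)$ follows a CODA model with gap $2a$ and standard deviation $\sigma_L\to\sigma$.*

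**Proof** Take $k_L$ from Equation (7). Since $\mathbb E_a|k_L|\to0$, the coefficients of the quadratic
$$t\mapsto\mathrm{Var}_a(\gamma+tk_L)-a^{-2}\{\mathbb E_a(\gamma+tk_L)\}^2$$
converge to those of $t^2-(\sigma^2-\mathrm{Var}_a\gamma)$. For large $L$ it therefore has a bounded positive root $t_L$.

Put $g_L=\gamma+t_Lk_L$ and $\sigma_L=\mathbb E_ag_L/a\to\sigma$. Because $g_L$ is odd, $g_L(Z)$ has class means $\pm a\sigma_L$ and class variance $\sigma_L^2$. Thus $f=\sigma_Lg_L^{-1}$ satisfies Equation (1). ∎

The class laws of $g_L(Z)$ converge to those of $\gamma(Z)$ in total variation. They therefore also converge in the Hellinger distance $d_H(p,q):=\|\sqrt p-\sqrt q\|_2$.

**A family of nearby models.** For $b\ge2$, let $Z$ have class laws $N(\pm b,1)$. The class densities of $G_b(Z)$ on $(0,1)$ are $1\pm\tanh(bz)$, where $z=G_b^{-1}(u)$. By symmetry they have the same Fisher information in $b$, namely
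$$\mathcal I(b)=\int\mathrm{sech}^2(bz)\{z+b\tanh(bz)\}^2p_b(z)\,dz\le\phi(b)\int\mathrm{sech}(bz)(|z|+b)^2dz\le Cb\,\phi(b).$$
Hence the class laws at two parameters $2\le a'<a$ satisfy
$$d_H\le\frac12\int_{a'}^a\sqrt{\mathcal I(b)}\,db\le C\int_{a'}^a\sqrt{b\,\phi(b)}\,db.\tag{13}$$

Now put $\gamma_b(z):=\tanh\{\kappa(G_b(z)-1/2)\}$, with the same $\kappa$ for $b=a'$ and $b=a$. Equation (13) also holds for the laws of $\gamma_b(Z)$. As $\kappa\to\infty$,
$$\frac{\mathbb E_b\gamma_b}b\to\sigma(b):=\frac{1-2\Phi(-b)}b,\qquad\mathrm{Var}_b\gamma_b\to4\Phi(b)\Phi(-b).$$
For $b\ge2$ we have $4b^2\Phi(-b)\le4b\,\phi(b)<0.44$ and $\{1-2\Phi(-b)\}^2>0.9$. Lemma 13 therefore applies for large $\kappa$. Moreover,
$$(\log\sigma)'(b)=\frac{2\phi(b)}{1-2\Phi(-b)}-\frac1b\le-\frac1{2b}.$$
Take $\kappa$ and then $L$ large. We obtain two CODA models with gaps $2a'$ and $2a$ which, up to arbitrarily small errors, satisfy Equation (13) and have standard deviations in ratio at least $\sqrt{a/a'}$.

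This construction with $b=2$ also proves the last claim of Remark 8. Fix a large $\kappa$ and let $L$ grow quickly with $n$. The within-class sample variance then converges to $\mathrm{Var}_2\gamma_2$, which is strictly below $\lim\sigma_L^2$.

**Part (ii).** We first find two one-dimensional models in $\Theta(D)$ whose standard deviations have ratio at least $1+cr_n$, and whose class laws satisfy
$$d_H^2\le\log(2d)/(2n).\tag{14}$$

If $D\le6$, take Gaussian models $X=\sigma Z$ with gap $D$ and $\sigma\in\{1,\,1+c_1\sqrt{\log(2d)/n}\}$, where $c_1$ is a small constant.

If $D>6$, use the family above with
$$a=D/2,\qquad a'=a-\tau,\qquad\tau=c_1\sqrt{\frac{\log(2d)}{na\,\phi(a)}}.$$
Since $\phi(a)\ge a\Phi(-a)$, the sample size condition gives $\tau\le1/a$. Thus $a'\ge2$, and $\phi(b)\le e\,\phi(a)$ on $[a',a]$. Equation (13) gives $d_H^2\le C\tau^2a\,\phi(a)$, which implies Equation (14) for small $c_1$. Also $\sqrt{a/a'}\ge1+\tau/(2a)$, and $\tau/a\ge cr_n$.

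Now take $\mathbf R=\mathbf I$, and assign one of the two models to each coordinate independently and uniformly. Given the labels, these are $d$ independent testing problems. In each, the Hellinger affinity of the two sample laws is at least
$$\Big(1-\frac{\log(2d)}{4n}\Big)^n\ge(2d)^{-1/2}.$$
The Bayes error of a test is at least a quarter of the squared affinity (Tsybakov, 2009, Section 2.4), hence at least $1/(8d)$. No procedure identifies all $d$ assignments with probability above
$$\{1-1/(8d)\}^d\le e^{-1/8}<0.9.$$
For a small enough constant $c$, the event $\ell(\mathbf A)<cr_n$ identifies all of them. This proves (ii).

**Part (iii).** If $\delta_1=0$, compare $X=Z$ with $X=Z+k_L(Z)$, where $k_L$ is defined with $a=0$. Both are CODA models. As $L\to\infty$, their laws merge in total variation while their variances tend to $1$ and $2$.

If $D\ge(1+\varepsilon)\sqrt{8\log n}$, use the family above with $a'=\sqrt{2\log n}$ and $a=(1+\varepsilon)a'$. Equation (13) gives $nd_H^2\le Cn\phi(a')/a'\to0$, while the ratio of standard deviations is at least $\sqrt{1+\varepsilon}-o(1)$.

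In both cases the two models are asymptotically indistinguishable and their variances stay apart, so uniform consistency is impossible. ∎
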